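\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\ee}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\er}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\te}{\mathcal{T}}
\newcommand{\es}{\mathcal{S}_b}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\ba}{\mathbb{A}}
\newcommand{\ind}[1]{1_{#1}}

\begin{document}

\title{Impulse control with average cost per unit time:\\ the vanishing discount limit and optimality up to an additive $\ve$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider impulse control of a Feller-Markov process with shifts to a compact set, a running reward bounded from above and a possibly unbounded cost of impulses. Palczewski and Stettner found the optimal long run average $\lambda$ by letting the discount rate vanish along a subsequence. We find the next term in the expansion of the discounted value $v_\alpha$. In place of ergodicity we assume a gap condition, which makes long waiting strictly suboptimal. We also assume a uniform integrability condition on the cost, which is automatic for bounded costs. Then the whole family $v_\alpha-\lambda/\alpha$ converges, either to $-\infty$ or to a continuous solution of the Bellman equation, and a moment condition excludes the first case. In the second case, for each $\ve>0$ a single strategy attains $\lambda$ and comes within $\ve$ of the unnormalised value $v_\alpha$ for all small $\alpha$. Examples show that the condition on the cost cannot be dropped and that $\ve$ cannot be zero.
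\end{abstract}

\section{Introduction}

Consider a Feller-Markov process $(X_t)$ with c\`adl\`ag paths and infinite lifetime on a locally compact separable metric space $(E,\rho)$. Its law and expectation for the initial point $x$ are $\prob^x$ and $\ee^x$. A strategy $V=(\tau_i,\xi_i)$ moves the process at stopping times $\tau_1\le\tau_2\le\dots$, possibly infinite, to points $\xi_i$ of a compact set $U$. A shift from $x$ to $\xi$ brings the negative amount $c(x,\xi)$. Strategies must be admissible, that is, $\tau_i\to\infty$ almost surely.

The controlled process $(Y_t)$ is built on a countable product of path spaces, as in \cite{Robin78,Stettner83,PS17}. We use the following property of this construction. Put $\tau_0=0$, $\xi_0=x$, and let $\cg_i$ be generated by the first $i$ coordinates. Given $\cg_i$, the process evolves after $\tau_i$ as a copy of $X$ started at $\xi_i$, the difference $\tau_{i+1}-\tau_i$ is a stopping time of this copy, and $\xi_{i+1}$ is observable at that time. We call this piece of the trajectory the $i$-th \emph{cycle}, and write $Y_{\tau_{i+1}-}$ for the state of the copy at its end. For a running reward $f$, the average and the discounted functionals are
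\begin{align*}
J(x,V)&=\liminf_{T\to\infty}\frac1T\,\ee^x\Big\{\int_0^Tf(Y_s)ds+\sum_{i\ge1}\ind{\tau_i\le T}\,c(Y_{\tau_i-},\xi_i)\Big\},\\
J_\alpha(x,V)&=\ee^x\Big\{\int_0^\infty e^{-\alpha s}f(Y_s)ds+\sum_{i\ge1}\ind{\tau_i<\infty}\,e^{-\alpha\tau_i}c(Y_{\tau_i-},\xi_i)\Big\}.
\end{align*}
We fix $z\in U$ and set $\lambda=\sup_VJ(z,V)$ and $v_\alpha(x)=\sup_VJ_\alpha(x,V)$.

The study of $J$ goes back to \cite{Robin81,Stettner83} for uniformly ergodic processes and to \cite{LP} for diffusions in bounded domains. Explicit solutions in dimension one can be found in \cite{JZ,CS,HSZ}. The general theory rests on the Bellman equation
\begin{equation}\label{eq:bellman}
w(x)=\sup_{\tau\in\es}\ee^x\Big\{\int_0^\tau(f(X_s)-\lambda)ds+Mw(X_\tau)\Big\},\qquad Mw(x)=\sup_{\xi\in U}\,[c(x,\xi)+w(\xi)],
\end{equation}
where $\es$ is the set of bounded stopping times. Palczewski and Stettner \cite[Theorems 3.12 and 3.17]{PS17} treat a bounded $f$ and a process that converges to an invariant measure $\mu$ in total variation at an integrable rate. They assume, among other things, that the potential of $f-\mu(f)$ is bounded from below and that $\lambda>\mu(f)$. They obtain a solution of \eqref{eq:bellman} as the limit of $v_\alpha-v_\alpha(z)$ along a subsequence. The associated strategy is optimal for $J$ when, for instance, this solution is bounded from above. For bounded costs, Stettner \cite{Stettner22} replaces the rate of convergence by assumptions on the Poisson equation and approximates by stopped problems, again along a subsequence.

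These results concern the leading order only: a strategy optimal for $J$ may lose any amount $o(T)$ by time $T$. They do not say whether the subsequence is needed, nor which solution of \eqref{eq:bellman} describes the attainable reward. Theorem \ref{thm:main} answers these questions. Apart from standard regularity, it assumes a gap condition (C1), which follows from the hypotheses of \cite[Theorem 3.12]{PS17}, and a uniform integrability condition (C2) on the cost, which holds for every bounded cost. The contributions of the paper are the following.
\begin{itemize}
\item The whole family $v_\alpha-\lambda/\alpha$ converges, and the Ces\`aro averaged finite horizon values have the same limit. The limit is either identically $-\infty$ or a distinguished continuous solution of \eqref{eq:bellman}. It is finite under a moment condition (C3).
\item When the limit is finite, for each $\ve>0$ there is one non-randomised strategy $V$ with $J(x,V)=\lambda$ and $J_\alpha(x,V)\ge v_\alpha(x)-\ve$ for all small $\alpha$. The error is thus $\ve$ in place of $o(1/\alpha)$.
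\item The process need not be ergodic and $f$ may be unbounded from below. For example, all three conditions hold for Brownian motion in $\er^d$ with $f(x)=-|x|^2$ and a fixed plus proportional cost.
\item Under the hypotheses of \cite[Theorem 3.12]{PS17} alone, both $v_\alpha-\lambda/\alpha$ and $v_\alpha-v_\alpha(z)$ may oscillate. This can happen even if (C2) holds for every power of the cost smaller than one.
\end{itemize}
The critical case, in which doing nothing is already optimal on average, is not treated.

Testing supersolutions against limits of optimal occupation measures is the method of Davini, Fathi, Iturriaga and Zavidovique \cite{DFIZ} for Hamilton-Jacobi equations on compact manifolds; see \cite{IMT,DI} for second order and nonlocal equations on the torus. Our optimality criteria are those of Blackwell \cite{Blackwell} and Veinott \cite{Veinott}. On general state spaces they are usually studied under ergodicity of the controlled processes \cite{HL}, which we do not have. The passage from an invariant measure to a strategy through Birkhoff's theorem was used at the leading order by Venel and Ziliotto \cite{VZ}. At the next order the errors must be summable over the whole time axis. We achieve this by slightly redirecting impulses that are made anyway, and by a restarting device.

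Section 2 contains the assumptions and estimates for stopping times and strategies. In Section 3 we turn nearly optimal finite horizon strategies into a single strategy and prove the main theorem. Section 4 gives sufficient conditions for the assumptions, followed by the counterexamples.

\section{Preliminaries}

Write $P_t$ for the semigroup of $X$ and put $k(x)=-c(x,z)$. The following three assumptions are in force throughout. For bounded $f$ they are the assumptions with the same labels in \cite{PS17}.
\begin{description}
\item[(A1)] $P_t\mathcal C_0\subseteq\mathcal C_0$, where $\mathcal C_0$ consists of the continuous functions vanishing at infinity.
\item[(B1)] The function $c$ is continuous on $E\times U$, $c\le-c_0<0$, and $c(x,\xi)\ge c(x,\xi')+c(\xi',\xi)$ for $x\in E$ and $\xi,\xi'\in U$.
\item[(B2)] The function $f$ is continuous and bounded from above. For each $T$, the variable $\zeta_T=\sup_{t\le T}\big(k(X_t)+|f(X_t)|\big)$ is uniformly integrable under $\prob^x$ for $x$ in any compact set.
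\end{description}
The strategy that shifts to $z$ at integer times shows that $\lambda$ is finite. With $\kappa=\max_{U\times U}|c|$ we have
\begin{equation}\label{eq:kappa}
|c(x,\xi)-c(x,\xi')|\le\kappa,\qquad x\in E,\ \xi,\xi'\in U.
\end{equation}
We use two standard consequences of (A1); see \cite{Robin78} and \cite[Sections 2 and 3]{PS10}.
\begin{description}
\item[(F1)] For a compact $\Gamma$ and $T,\ve>0$ there is a compact $\Gamma'$ such that $\prob^x\{X_t\in\Gamma'\text{ for all }t\le T\}\ge1-\ve$ for $x\in\Gamma$.
\item[(F2)] For bounded continuous $\varphi$ and $g$, the function $g^m(x)=\sup_{\tau\le m}\ee^x\{\int_0^\tau\varphi(X_s)ds+g(X_\tau)\}$ is continuous, and $g^{m+m'}(x)\ge\ee^x\{\int_0^\tau\varphi(X_s)ds+g^m(X_\tau)\}$ whenever $\tau\le m'$.
\end{description}

Let $S(x,\tau)=\ee^x\{\int_0^\tau(1+|f(X_s)|)ds\}$. For bounded $f$ this is comparable to $\ee^x\{\tau\}$. In the rest of this section and in Section 3 we also assume:
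\begin{description}
\item[(C1)] There are $\delta>0$ and a Borel function $\Phi\ge0$, bounded on compact sets, such that
\[
\ee^x\Big\{\int_0^\tau(f(X_s)-\lambda+\delta)ds\Big\}\le\Phi(x),\qquad x\in E,\ \tau\in\es.
\]
Moreover, for each compact $\Gamma$ and each $b>0$,
\[
\lim_{m\to\infty}\ \sup\Big\{\frac1m\int_m^{2m}\ee^x\{\ind{\tau>t}\Phi(X_t)\}dt:\ x\in\Gamma,\ \tau\in\es,\ S(x,\tau)\le b\Big\}=0.
\]
\item[(C2)] For each compact $\Gamma$ and $\ve>0$ there is $L$ such that
\[
\ee^x\Big\{\int_0^\tau(k(X_s)-L)^+ds\Big\}\le\ve\,(1+S(x,\tau)),\qquad x\in\Gamma,\ \tau\in\es.
\]
\end{description}

For a bounded function $u:U\to\er$, not necessarily measurable, $Mu$ is continuous and $-k-\|u\|\le Mu\le\|u\|$. Define
\[
\te u(x)=\sup_{\tau\in\es}\ee^x\Big\{\int_0^\tau(f(X_s)-\lambda)ds+Mu(X_\tau)\Big\},\qquad x\in E.
\]
Below, $\Gamma\supseteq U$ is a compact set of initial points. Constants denoted by $C$ may depend on the data, on $\Gamma$ and on $u$, but not on stopping times, strategies or horizons.

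\begin{lemma}\label{lem:stop}
Let $h=\te u$, and let $h^m$ be the same supremum taken over $\tau\le m$. Then $h$ is continuous, $h^m\to h$ uniformly on compact sets,
\begin{equation}\label{eq:hbounds}
-k-\|u\|\le Mu\le h\le\Phi+\|u\|,
\end{equation}
and
\begin{equation}\label{eq:supermart}
\ee^x\Big\{\int_0^\tau(f(X_s)-\lambda)ds+h(X_\tau)\Big\}\le h(x),\qquad\tau\in\es.
\end{equation}
Let $D(x,\tau)=h(x)-\ee^x\{\int_0^\tau(f(X_s)-\lambda)ds+Mu(X_\tau)\}\ge0$. There are numbers $\omega_m\to0$ such that, for $x\in\Gamma$ and $\tau\in\es$,
\begin{align}
S(x,\tau)+\ee^x\Big\{\int_0^\tau k(X_s)ds\Big\}&\le C(1+D(x,\tau)),\label{eq:size}\\
\delta\,\ee^x\{(\tau-m)^+\}&\le D(x,\tau)+\omega_m\qquad\text{if }D(x,\tau)\le1.\label{eq:tail}
\end{align}
\end{lemma}

\begin{proof}
The bounds \eqref{eq:hbounds} follow from (C1) and the choice $\tau=0$. Truncating $f$ and $Mu$ from below at $-L$ increases $h^m(x)$ by at most $(m+1)\ee^x\{(\zeta_m+\|u\|-L)^+\}$. By (B2) and (F2), $h^m$ is therefore continuous and satisfies the inequality in (F2). Letting $m\to\infty$ gives \eqref{eq:supermart} by monotone convergence.

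Write $D=D(x,\tau)$ and $I=\ee^x\{\int_0^\tau(f(X_s)-\lambda)ds\}$. Then $I\ge h(x)-D-\|u\|\ge-C-D$, and (C1) gives $\delta\ee^x\{\tau\}\le\Phi(x)-I$. Since $f$ is bounded from above, $1+|f|\le C-(f-\lambda)$. Hence $S(x,\tau)\le C\ee^x\{\tau\}-I\le C(1+D)$. Together with (C2) this proves \eqref{eq:size}.

Put $e(t)=\ee^x\{\ind{\tau>t}(\Phi(X_t)+k(X_t)+2\|u\|)\}$. By the Markov property at $t$ and (C1),
\[
\ee^x\Big\{\ind{\tau>t}\Big(\int_t^\tau(f(X_s)-\lambda)ds+Mu(X_\tau)-Mu(X_t)\Big)\Big\}\le e(t)-\delta\,\ee^x\{(\tau-t)^+\}.
\]
The left-hand side is the difference between the payoffs of $\tau$ and $\tau\wedge t$, so it is at least $h(x)-D-h^t(x)$. Thus
\[
\delta\,\ee^x\{(\tau-t)^+\}+\big(h(x)-h^t(x)\big)\le D+e(t).
\]
Both terms on the left are non-negative and non-increasing in $t$. If $D\le1$, then by (C1) and \eqref{eq:size} the mean of $e$ over $[m/2,m]$ is at most some $\omega_m\to0$ that does not depend on $x\in\Gamma$ or $\tau$. This gives \eqref{eq:tail}. Taking $\tau$ with $D$ arbitrarily small gives $h-h^m\le\omega_m$ on $\Gamma$, so $h$ is continuous.
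\end{proof}

To concatenate strategies without selection theorems we use finitely many targets. Choose increasing finite sets $F_j\subseteq U$ such that the graph of $u$ over $\bigcup_jF_j$ is dense in the graph of $u$. Let $M_Fu(x)=\max_{\xi\in F}[c(x,\xi)+u(\xi)]$. Then $M_{F_j}u\uparrow Mu$ and $Mu-M_{F_j}u\le\kappa+2\|u\|$. Dini's theorem and (F1) give, for every $m$,
\begin{equation}\label{eq:finite}
\lim_{j\to\infty}\ \sup_{x\in\Gamma}\ \sup_{\tau\le m}\ee^x\{(Mu-M_{F_j}u)(X_\tau)\}=0.
\end{equation}

We call a bounded Borel function $u$ on $U$ a \emph{supersolution} if $\te u\le u$ on $U$. If a bounded but possibly non-measurable $u$ satisfies this inequality, then its upper semicontinuous envelope $u^*$ is a supersolution, because $Mu^*=Mu$.

For a given initial point and strategy, let $N_t$ be the number of impulses in $[0,t]$, and put
\[
R_t=\int_0^t(f(Y_s)-\lambda)ds+\sum_{i\ge1}\ind{\tau_i\le t}\,c(Y_{\tau_i-},\xi_i),\qquad r(t)=\ee^x\{R_t\}\in[-\infty,\infty).
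\]
A \emph{return plan} is an initial piece of a strategy that has a bounded number of impulses and an integrable duration, and that ends with an impulse to $z$ known at that moment to be the last. Its \emph{gain} is the expectation of the integral of $f-\lambda$ plus the sum of the terms $c$ over the plan.

\begin{lemma}\label{lem:super}
No return plan started at $z$ has a positive gain. A supersolution exists.
\end{lemma}

\begin{proof}
A plan with a positive gain has a positive mean duration. Repeat it independently. The reward collected between $t$ and the end of the current repetition is at most $C$ times the remaining time, and the mean of this time is $o(t)$. Wald's identity and the elementary renewal theorem then give $\liminf_tr(t)/t>0$, contrary to the definition of $\lambda$.

Let $u(\xi)$ be the supremum of the gains of return plans started at $\xi\in U$. This is the analogue of the Ma\~n\'e potential of weak KAM theory. We have $c(\xi,z)\le u(\xi)\le u(z)-c(z,\xi)\le\kappa$. Given $\tau\in\es$, shift at time $\tau$ to a maximiser in $M_{F_j}u(X_\tau)$ and continue with a nearly optimal plan from that point. By \eqref{eq:finite} this shows that $\te u\le u$ on $U$. Hence $u^*$ is a supersolution.
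\end{proof}

Since $f$ is bounded from above and $c<0$, every strategy satisfies
\begin{equation}\label{eq:slow}
r(t)\le Ct,\qquad r(t')\le r(t)+C(t'-t)\quad\text{for }t\le t'.
\end{equation}

\begin{lemma}\label{lem:strat}
Let $u$ be a supersolution and $h=\te u$. For $x\in\Gamma$, any strategy, and any $t$ with $r(t)>-\infty$,
\begin{align}
\ee^x\Big\{N_t+\int_0^t(1+|f(Y_s)|)ds\Big\}&\le C(t+r(t)^-),\label{eq:count}\\
r(t)+\ee^x\{h(Y_t)\}&\le h(x).\label{eq:verif}
\end{align}
Moreover, for each $\ve>0$ there is $L_\ve$, independent of $x$, $t$ and the strategy, such that
\begin{equation}\label{eq:ui}
\int_0^t\ee^x\{(k(Y_s)-L_\ve)^+\}ds\le\ve\,(1+t+r(t)^-).
\end{equation}
\end{lemma}

\begin{proof}
Inequality \eqref{eq:count} follows from $R_t\le Ct-\int_0^t(1+|f(Y_s)|)ds-c_0N_t$. To get \eqref{eq:ui}, apply (C2) conditionally to each of the $N_t+1$ cycles, cut at time $t$, and use \eqref{eq:count}.

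For $\xi\in U$ we have $c(\cdot,\xi)+h(\xi)\le c(\cdot,\xi)+u(\xi)\le Mu\le h$. So, by \eqref{eq:supermart}, on $\{\tau_i\le t\}$
\[
\ee^x\Big\{\int_{\tau_i}^{\tau_{i+1}\wedge t}(f(Y_s)-\lambda)ds+\ind{\tau_{i+1}\le t}\big(c(Y_{\tau_{i+1}-},\xi_{i+1})+h(\xi_{i+1})\big)+\ind{\tau_{i+1}>t}h(Y_t)\,\Big|\,\cg_i\Big\}\le h(\xi_i).
\]
Summing over $i$ gives \eqref{eq:verif}. The summation is justified because $r(t)$ and $\ee^x\{N_t\}$ are finite, $h$ is bounded on $U$, and $\ee^x\{k(Y_t)\}\le\ee^x\{N_t+1\}\sup_{y\in\Gamma}\ee^y\{\zeta_t\}<\infty$.
\end{proof}

\section{Optimal control up to an additive error}

Define
\begin{equation}\label{eq:w}
B_T(x,V)=\frac1T\int_0^Tr(t)dt,\qquad\bar B_T(x)=\sup_VB_T(x,V),\qquad w(x)=\sup_V\liminf_{T\to\infty}B_T(x,V).
\end{equation}
In $\bar B_T$ the strategy may depend on the horizon, whereas in $w$ it may not. Our main task is to show that $\limsup_T\bar B_T\le w$.

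Consider a sequence $(x_n,V_n,T_n)$ with $x_n$ in a compact set and $T_n\to\infty$, and write $\ee_n$ and $r_n$ for the corresponding expectation and function $r$. We call the sequence \emph{efficient} if
\[
r_n(T_n)^-+\ee_n\{k(Y_{T_n})\}=o(T_n).
\]

\begin{lemma}\label{lem:horizon}
Let $x_n\in\Gamma$ and $T_n\to\infty$.
\begin{enumerate}
\item If $r_n(t)^-=o(T_n)$ uniformly in $t\in(T_n-1,T_n)$, then $(x_n,V_n,T_n')$ is efficient for some $T_n'\in(T_n-1,T_n)$.
\item If $B_{T_n}(x_n,V_n)$ is bounded from below, then it is bounded, and there are $T'_n$ such that $(x_n,V_n,T'_n)$ is efficient and $B_{T_n'}(x_n,V_n)\ge B_{T_n}(x_n,V_n)-o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We omit the index $n$. In the first case \eqref{eq:ui} gives $\int_{T-1}^T\ee\{k(Y_t)\}dt\le L_\ve+2\ve T$ for large $n$. As $\ve$ is arbitrary, the integral is $o(T)$. Take $T'$ at which the integrand does not exceed the integral.

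In the second case let $t_1=\sup\{t\le T:r(t)\ge-\sqrt T\}$; the set is non-empty for large $n$. By \eqref{eq:slow}, $r(t)\ge-\sqrt T-C(t_1-t)$ for $t<t_1$. Lemma \ref{lem:super}, \eqref{eq:verif} and \eqref{eq:hbounds} give $r(t)\le C+\ee\{k(Y_t)\}$. Hence, by \eqref{eq:ui},
\begin{equation}\label{eq:window}
\int_s^{t_1}r(t)dt\le(C+L_\ve)(t_1-s)+C\ve T,\qquad0\le s\le t_1,\ \ve>0.
\end{equation}
In particular,
\[
-CT\le TB_T\le\int_0^{t_1}r(t)dt-(T-t_1)\sqrt T\le CT-(T-t_1)\sqrt T.
\]
So $B_T$ is bounded and $T-t_1=O(\sqrt T)$. The first assertion, applied at $t_1$, provides efficient horizons $T'\in(t_1-1,t_1)$. By \eqref{eq:window}, $\int_{T'}^{t_1}r(t)dt\le o(T)$. Therefore $T'B_{T'}\ge TB_T-o(T)$, and $T'/T\to1$.
\end{proof}

Fix a supersolution $u$ and a number $\theta\in\er$, on which constants may now depend, and let $h=\te u$. Let $\hat U$ be the closure of the graph of $u$ in $U\times\er$, with the sum metric $\hat\rho$, and write $\hat\xi=(\xi,u(\xi))$. The set $\mathcal P(\hat U)$ of probability measures on $\hat U$ is compact in the Wasserstein distance of order one.

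A cycle started in $U$ and of bounded length is described by a triple $\gamma=(\xi,\tau,\eta)$. Here $\xi\in U$ is the initial point, $\tau\in\es$ is the length, and the $U$-valued target $\eta$ is observable at $\tau$. The \emph{characteristics} of $\gamma$ form the point $(y,p,a,d)$ of $\hat U\times\mathcal P(\hat U)\times\er\times[0,\infty)$, where $y=\hat\xi$, $p$ is the law of $\hat\eta$, and
\[
a=\ee^\xi\Big\{\int_0^\tau(h(X_s)+\theta)ds\Big\},\qquad d=u(\xi)-\ee^\xi\Big\{\int_0^\tau(f(X_s)-\lambda)ds+c(X_\tau,\eta)+u(\eta)\Big\}.
\]
The number $a$ is finite by \eqref{eq:hbounds}, \eqref{eq:supermart} and (B2). Since $u$ is a supersolution, $d\ge D(\xi,\tau)\ge0$. Let $\ba$ be the closure of the set of all characteristics. We regard $y,p,a,d$ as functions of $\chi\in\ba$, and also of $\gamma$. By \eqref{eq:hbounds} and \eqref{eq:size},
\begin{equation}\label{eq:alower}
a\ge-C(1+d)\qquad\text{on }\ba.
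\end{equation}

\begin{lemma}\label{lem:measure}
Suppose that some efficient sequence satisfies
\begin{equation}\label{eq:hyp}
\liminf_{n\to\infty}\frac1{T_n}\int_0^{T_n}\ee_n\{h(Y_t)\}dt<-\theta.
\end{equation}
Then there is a probability measure $\pi$ on $\ba$ such that $d=0$ $\pi$-a.e., $\int a\,d\pi<0$, and the law of $y$ under $\pi$ equals $\int p\,d\pi$.
\end{lemma}

\begin{proof}
Pass to a subsequence that realises the lower limit. Modify $V_n$ by ending, at time $T_n$, the cycle then running with a shift to $z$. For $i\ge1$, on $\{\tau_i\le T_n\}$, let $\chi_i\in\ba$ be the conditional characteristics of the $i$-th cycle given $\cg_i$. Put
\[
\pi_n=\frac1{T_n}\sum_{i\ge1}\prob_n\{\tau_i\le T_n,\ \chi_i\in\cdot\,\}.
\]
The masses of $\pi_n$ are bounded by \eqref{eq:count}. Let $a_n^0$ and $d_n^0$ be the quantities $a$ and $d$ for the initial cycle, with $h(x_n)$ in place of $u(\xi)$. By Lemma \ref{lem:stop}, $d_n^0\ge0$ and $a_n^0\ge-C(1+d_n^0)$.

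Summing over the cycles, we obtain
\begin{align*}
d_n^0+T_n\int d(\chi)\,\pi_n(d\chi)&=h(x_n)-u(z)-r_n(T_n)+\ee_n\{k(Y_{T_n})\}\le o(T_n),\\
a_n^0+T_n\int a(\chi)\,\pi_n(d\chi)&=\int_0^{T_n}\ee_n\{h(Y_t)+\theta\}dt.
\end{align*}
Hence the $\pi_n$-integral of $d$ tends to zero, $a_n^0\ge-o(T_n)$, and $\limsup_n\int a\,d\pi_n<0$. With \eqref{eq:alower}, this shows that the integrals of $|a|+d$ are bounded. The sublevel sets of $|a|+d$ are compact, so a subsequence of $\pi_n$ converges weakly to a finite measure $\pi$.

The functions $d$ and $a+C(1+d)$ are continuous and non-negative. Therefore $d=0$ $\pi$-a.e.\ and $\int a\,d\pi<0$. In particular $\pi\ne0$, and we normalise it. Finally, for $\varphi\in C(\hat U)$ the sum over the cycles telescopes, and
\[
\Big|\int\big(\varphi(y)-p(\varphi)\big)d\pi_n\Big|\le\frac{2\|\varphi\|}{T_n}.
\]
This gives the last assertion.
\end{proof}

The points charged by $\pi$ need not be characteristics of actual cycles. The next result shows that a strategy can still follow them with a small total error.

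\begin{prop}\label{prop:key}
If \eqref{eq:hyp} holds for some efficient sequence, then $\sup_{\xi\in U}\,(w(\xi)-u(\xi))\ge\theta$.
\end{prop}

\begin{proof}
Fix $\ve\in(0,1/2)$ and take $\pi$ from Lemma \ref{lem:measure}.

\emph{Step 1: a chain of characteristics.} Let $\pi_y$ be the conditional law of $\chi$ given $y$ under $\pi$, and put $Q(\chi,\cdot)=\int\pi_y(\cdot)\,p(\chi)(dy)$. The measure $\pi$ is invariant for $Q$. For $\pi$-a.e.\ $\chi$ we have $d(\chi)=0$, and the law of $y$ under $Q(\chi,\cdot)$ is $p(\chi)$. By invariance, both properties hold everywhere on some $Q$-absorbing Borel set $\ba_0$ of full measure.

Let $(\chi_j)$ be the Markov chain with kernel $Q$, and let $G$ be the shift invariant event $\{\sup_n\sum_{j<n}a(\chi_j)<\infty\}$. For the stationary chain, Birkhoff's theorem shows that $\frac1n\sum_{j<n}a(\chi_j)$ converges to a variable with negative mean. So $G$ has positive probability. By L\'evy's zero-one law, $\prob_{\chi_j}(G)\to\ind G$ almost surely. Hence there are $\chi^*\in\ba_0$ and $L\ge\max(a(\chi^*),0)$ such that
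\[
\prob_{\chi^*}\Big\{\sup_n\sum_{j<n}a(\chi_j)\le L\Big\}\ge1-\ve.
\]

From now on $(\chi_j)$ denotes the following restarted chain. Begin with $\chi_0=\chi^*$. At step $j$ draw a proposal $\chi'_{j+1}$ from $Q(\chi_j,\cdot)$. Accept it as $\chi_{j+1}$ if the sum of $a$ over the current run, including the proposal, is at most $L$. Otherwise begin a new run with $\chi_{j+1}=\chi^*$. The total number $Z$ of restarts satisfies $\prob\{Z\ge n\}\le\ve^n$. Thus
\begin{equation}\label{eq:restart}
\ee\{Z\}\le2\ve,\qquad\sum_{j<n}a(\chi_j)\le L(1+Z)\quad\text{for all }n.
\end{equation}

\emph{Step 2: the strategy.} By \eqref{eq:size}, cycles with $d\le1$ have uniformly bounded mean lengths. By (F1) there are compact sets $\Gamma_j$ such that $\prob^\xi\{X_\tau\notin\Gamma_j\}\le\ve2^{-j}$ for all these cycles. By \eqref{eq:kappa} and the uniform continuity of $c$ on $\Gamma_j\times U$, there are $1\le\Lambda_0\le\Lambda_1\le\dots$ such that, for $x\in E$ and $\xi,\xi'\in U$,
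\begin{equation}\label{eq:modulus}
|c(x,\xi)+u(\xi)-c(x,\xi')-u(\xi')|\le\ve2^{-j}+\Lambda_j\,\hat\rho(\hat\xi,\hat\xi')+\kappa\ind{x\notin\Gamma_j}.
\end{equation}
Put $\ve_j=\ve2^{-j}/\Lambda_j$. Fix a countable list of cycles whose characteristics are dense in $\ba$. Let $\gamma_j=(\xi_j,\sigma_j,\eta_j)$ be the first cycle on the list whose characteristics are within $\ve_j$ of $\chi_j$ in each coordinate. Then
\begin{equation}\label{eq:real}
d(\gamma_j)\le\ve_j,\qquad\sum_{j<n}a(\gamma_j)\le L(1+Z)+2\ve.
\end{equation}

We generate the chain together with the controlled process, starting from the deterministic point $\xi_0$. Given the past, which includes $\chi_j$, run a fresh copy of $X$ from $\xi_j$ for the time $\sigma_j$ and observe $\eta_j$. The law of $\hat\eta_j$ is within $\ve_j$ of $p(\chi_j)$. Optimal couplings can be chosen measurably \cite[Corollary 5.22]{Villani}. So, using $\eta_j$ and an independent uniform variable $\vartheta_j$, we can draw $\chi'_{j+1}\in\ba_0$ in such a way that, given the past, it has law $Q(\chi_j,\cdot)$ and the mean of $\hat\rho(\hat\eta_j,y(\chi'_{j+1}))$ is at most $\ve_j$. This determines $\chi_{j+1}$ and $\gamma_{j+1}$. At time $\tau_{j+1}=\tau_j+\sigma_j$ we shift the process to $\xi_{j+1}$ \emph{in place of} $\eta_j$.

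The sequence $(\chi_j)$ has the law described in Step 1. The error caused by changing the target is
\[
e_j=\big|c(Y_{\tau_{j+1}-},\eta_j)+u(\eta_j)-c(Y_{\tau_{j+1}-},\xi_{j+1})-u(\xi_{j+1})\big|\le\kappa+2\|u\|.
\]
If the proposal is accepted, then $\hat\rho(\hat\eta_j,\hat\xi_{j+1})\le\hat\rho(\hat\eta_j,y(\chi'_{j+1}))+\ve_{j+1}$. By \eqref{eq:modulus} and \eqref{eq:restart},
\begin{equation}\label{eq:error}
\ee\Big\{Z+\sum_{j\ge0}e_j\Big\}\le\sum_{j\ge0}(3+\kappa)\ve2^{-j}+(1+\kappa+2\|u\|)\ee\{Z\}\le C_1\ve,
\end{equation}
where $C_1$ depends only on $\kappa$ and $\|u\|$.

By Fubini's theorem there is a value of the sequence $(\vartheta_j)$ for which the conditional expectation of $Z+\sum_je_j$ is at most $C_1\ve$. We fix this value. The result is a non-randomised rule $V$ that satisfies \eqref{eq:real} and $\ee\{Z+\sum_je_j\}\le C_1\ve$. We use no other property of the chain below.

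\emph{Step 3: admissibility.} Let
\[
G_j=\int_{\tau_j}^{\tau_{j+1}}(f(Y_s)-\lambda)ds+c(Y_{\tau_{j+1}-},\xi_{j+1})+u(\xi_{j+1})-u(\xi_j).
\]
Then $\ee\{G_j\,|\,\cg_j\}\ge-\ve_j-\ee\{e_j\,|\,\cg_j\}$. Fix $t$ and $n\ge1$, and put $\nu=\min(n,N_t+1)$. Since $\{j<\nu\}\in\cg_j$,
\begin{equation}\label{eq:wald}
\ee\Big\{\sum_{j<\nu}G_j\Big\}\ge-(C_1+2)\ve.
\end{equation}
We have $(\tau_\nu-t)^+\le\sigma_{\nu-1}\le m+\sum_{j<\nu}(\sigma_j-m)^+$. So \eqref{eq:tail} and \eqref{eq:real} give, for each $m$,
\begin{equation}\label{eq:overshoot}
\ee\{(\tau_\nu-t)^+\}\le m+\delta^{-1}\big(1+\omega_m\ee\{\nu\}\big).
\end{equation}
On the other hand, $\sum_{j<\nu}G_j\le C\tau_\nu-c_0\nu+2\|u\|$. Combining this with \eqref{eq:wald}, and with \eqref{eq:overshoot} for an $m$ such that $C\omega_m/\delta\le c_0/2$, we get $\ee\{\nu\}\le C(1+t)$. Letting $n\to\infty$ yields
\begin{equation}\label{eq:N}
\ee\{N_t+1\}\le C(1+t).
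\end{equation}
In particular $V$ is admissible. From now on $\nu=N_t+1$. Inequality \eqref{eq:overshoot} remains true by monotone convergence. So does \eqref{eq:wald}, by Fatou's lemma with the integrable upper bound $C\tau_\nu+2\|u\|$.

\emph{Step 4: the reward.} We have
\[
\sum_{j<\nu}G_j=R_t-u(\xi_0)+\Big[\int_t^{\tau_\nu}(f(Y_s)-\lambda)ds+c(Y_{\tau_\nu-},\xi_\nu)+u(\xi_\nu)\Big].
\]
Apply the Markov property on each event $\{\tau_j\le t<\tau_{j+1}\}$. By the definition of $h=\te u$, the expectation of the bracket is at most $\ee\{h(Y_t)\}$. Hence
\begin{equation}\label{eq:lower}
r(t)\ge u(\xi_0)+\theta-(C_1+2)\ve-\ee\{h(Y_t)+\theta\}.
\end{equation}

By \eqref{eq:size} and \eqref{eq:N}, the integral of $(h(Y_s)+\theta)^-$ over $[0,\tau_\nu]$ has a finite mean. Conditioning cycle by cycle, we obtain
\[
\ee\Big\{\int_0^t(h(Y_s)+\theta)ds\Big\}\le\ee\Big\{\sum_{j<\nu}a(\gamma_j)\Big\}+\ee\Big\{\int_t^{\tau_\nu}(h(Y_s)+\theta)^-ds\Big\}.
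\]
The first term on the right is bounded from above uniformly in $t$, by \eqref{eq:real}. For the second, take $\ve'>0$ and the corresponding level $L'$ from (C2). Since $(h+\theta)^-\le C+L'+(k-L')^+$, and $S\le C$ for each cycle, this term is at most
\[
(C+L')\,\ee\{\tau_\nu-t\}+C\ve'\,\ee\{\nu\}.
\]
Divide by $t$ and use \eqref{eq:overshoot} and \eqref{eq:N}. Letting $t\to\infty$, then $m\to\infty$, and then $\ve'\to0$ gives
\[
\limsup_{t\to\infty}\frac1t\int_0^t\ee\{h(Y_s)+\theta\}ds\le0.
\]
With \eqref{eq:lower} this shows that $w(\xi_0)\ge u(\xi_0)+\theta-(C_1+2)\ve$. As $\ve$ is arbitrary, the proof is complete.
\end{proof}

\begin{cor}\label{cor:upper}
For every supersolution $u$ and every compact $\Gamma$,
\[
\limsup_{T\to\infty}\ \sup_{x\in\Gamma}\big(\bar B_T(x)-\te u(x)\big)\le\sup_{\xi\in U}\,(w(\xi)-u(\xi)).
\]
\end{cor}

\begin{proof}
Let $\theta<\theta'$ be real numbers smaller than the left-hand side, and let $h=\te u$. By Lemma \ref{lem:horizon} there is an efficient sequence with $B_{T_n}(x_n,V_n)\ge h(x_n)+\theta'-o(1)$. Integrating \eqref{eq:verif} over $[0,T_n]$ gives \eqref{eq:hyp}, so Proposition \ref{prop:key} applies.
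\end{proof}

\begin{lemma}\label{lem:dp}
Suppose that $w$ is bounded on $U$. For each compact $\Gamma$ and $\ve>0$ there are strategies $V_x$, $x\in\Gamma$, and $T_0$ such that $B_T(x,V_x)\ge\te w(x)-\ve$ for $x\in\Gamma$ and $T\ge T_0$. Moreover, $B_T(x,V_x)$ is bounded from below for $x\in\Gamma$ and $T\le T_0$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:stop} and \eqref{eq:finite} there are $m$, a finite set $F\subseteq U$ and stopping times $\tau=\tau_x\le m$ such that
\[
\ee^x\Big\{\int_0^\tau(f(X_s)-\lambda)ds+M_Fw(X_\tau)\Big\}\ge\te w(x)-\ve/3,\qquad x\in\Gamma.
\]
For $\xi\in F$ choose $V^\xi$ with $B_T(\xi,V^\xi)\ge w(\xi)-\ve/3$ for all large $T$. Let $V_x$ shift at time $\tau$ to a maximiser $\eta$ in $M_Fw(X_\tau)$ and then follow $V^\eta$. For $T>m$,
\[
B_T(x,V_x)=\ee^x\Big\{\int_0^\tau\Big(1-\frac sT\Big)(f(X_s)-\lambda)ds+\Big(1-\frac\tau T\Big)\big(c(X_\tau,\eta)+B_{T-\tau}(\eta,V^\eta)\big)\Big\}.
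\]
By (B2), for large $T$ this is at least $\te w(x)-2\ve/3-O(1/T)$, uniformly on $\Gamma$. By \eqref{eq:slow}, the functions $r$ of the finitely many strategies $V^\xi$ are finite and locally bounded from below. With (B2) this gives the last assertion.
\end{proof}

The following condition is needed only to make $w$ finite. It implies the second part of (C1).
\begin{description}
\item[(C3)] For each compact $\Gamma$ there is $C$ such that $\ee^x\{\int_0^\tau\Phi(X_s)ds\}\le C(1+S(x,\tau))$ for $x\in\Gamma$ and $\tau\in\es$.
\end{description}

\begin{theorem}\label{thm:main}
Assume \textup{(A1), (B1), (B2), (C1)} and \textup{(C2)}, and let $w$ be given by \eqref{eq:w}. Then
\begin{equation}\label{eq:limit}
\lim_{\alpha\to0}\Big(v_\alpha(x)-\frac\lambda\alpha\Big)=\lim_{T\to\infty}\bar B_T(x)=w(x),\qquad x\in E.
\end{equation}
Either $w\equiv-\infty$ or $w$ is finite everywhere, and under \textup{(C3)} it is finite. When $w$ is finite, the following assertions hold.
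\begin{enumerate}
\item The function $w$ is continuous and solves \eqref{eq:bellman}. The limits in \eqref{eq:limit} are uniform on compact sets, and so is the limit $v_\alpha-v_\alpha(z)\to w-w(z)$.
\item For each $\ve>0$ and compact $\Gamma$ there are strategies $V_x$ and numbers $\alpha_0,T_0>0$ such that, for all $x\in\Gamma$, $\alpha\le\alpha_0$ and $T\ge T_0$,
\[
J_\alpha(x,V_x)\ge v_\alpha(x)-\ve,\qquad B_T(x,V_x)\ge\bar B_T(x)-\ve,\qquad J(x,V_x)=\sup_VJ(x,V)=\lambda.
\]
\item The function $w$ is the smallest of those solutions $h$ of \eqref{eq:bellman}, bounded on $U$, that satisfy $\liminf_n\frac1{T_n}\int_0^{T_n}\ee_n\{h(Y_t)\}dt\ge0$ for every efficient sequence.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:horizon}, $w(x)\le\limsup_T\bar B_T(x)<\infty$. An immediate shift gives $w(x)\ge c(x,\xi)+w(\xi)$. Hence on $U$ the function $w$ is either bounded or identically $-\infty$. In the second case, Corollary \ref{cor:upper} with the supersolution from Lemma \ref{lem:super} shows that $\bar B_T\to-\infty$ on $E$, and so $w\equiv-\infty$.

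Suppose that $w$ is bounded on $U$. Lemma \ref{lem:dp} gives $\te w\le w$ on $E$. Therefore the upper semicontinuous envelope $u$ of $w|_U$ is a supersolution, with $u\ge w$ on $U$ and $\te u=\te w$. By Corollary \ref{cor:upper},
\[
\limsup_{T\to\infty}\ \sup_{x\in\Gamma}\big(\bar B_T(x)-\te w(x)\big)\le0.
\]
Together with Lemma \ref{lem:dp}, this shows that $\bar B_T\to\te w$ uniformly on compact sets. Then $\te w\le w\le\lim_T\bar B_T=\te w$. So $w$ solves \eqref{eq:bellman}, and it is finite and continuous by Lemma \ref{lem:stop}.

We turn to the discounted values. The process $Ct-R_t$ is non-negative and non-decreasing, so Tonelli's theorem gives, for every strategy,
\[
J_\alpha(x,V)-\frac\lambda\alpha=\alpha\int_0^\infty e^{-\alpha t}r(t)dt=\int_0^\infty\alpha^2Te^{-\alpha T}B_T(x,V)\,dT.
\]
The weight $\alpha^2Te^{-\alpha T}$ is a probability density whose mass on any bounded interval vanishes as $\alpha\to0$. Since $B_T\le\bar B_T\le CT$, we get $\limsup_{\alpha\to0}(v_\alpha-\lambda/\alpha)\le w$. This settles \eqref{eq:limit} when $w\equiv-\infty$. When $w$ is finite, the upper bound is uniform on compact sets. The strategies of Lemma \ref{lem:dp} then satisfy $J_\alpha(x,V_x)-\lambda/\alpha\ge w(x)-2\ve$ for $x\in\Gamma$ and all small $\alpha$. This proves \eqref{eq:limit}, assertion 1 and, after a change of $\ve$, the two inequalities in assertion 2.

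As $\bar B_T(x)$ is bounded from above, $J(x,V)\le\lambda$ for every $V$. For $V_x$ we have $\int_0^Tr(t)dt=O(T)$. By \eqref{eq:slow}, $\int_T^{T+\sqrt T}r(t)dt\le\sqrt T\,r(T)+CT$. Hence $r(T)^-=O(\sqrt T)$ and $J(x,V_x)=\lambda$.

The function $w$ has the property in assertion 3, since otherwise Proposition \ref{prop:key} with $u=w|_U$ would give $0\ge\theta$ for some $\theta>0$. Let $h$ be another solution with this property, and let $x\in E$. Lemma \ref{lem:horizon} provides an efficient sequence with $B_{T_n}(x,V_n)\ge w(x)-o(1)$. Integrating \eqref{eq:verif} with $u=h|_U$ gives $w(x)\le h(x)$.

Finally, assume (C3). Choose $V_n$ with $J(z,V_n)>\lambda-1/n$, and $T_n\ge n$ with $r_n(T_n)\ge-T_n/n$. By \eqref{eq:slow} and Lemma \ref{lem:horizon}, we may decrease $T_n$ by less than one and make the sequence efficient. Let $u$ be any supersolution and $h=\te u\le\Phi+\|u\|$. Summing (C3) over the cycles and using \eqref{eq:count}, we get $\int_0^{T_n}\ee_n\{h(Y_t)\}dt\le CT_n$ for large $n$. So \eqref{eq:hyp} holds for some real $\theta$, and Proposition \ref{prop:key} shows that $w\not\equiv-\infty$.
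\end{proof}

\section{Verification and sharpness of the assumptions}

In this section only (A1), (B1) and (B2) are standing assumptions. Let $\lambda_0$ be the supremum of $\mu(f)$ over the invariant probability measures $\mu$ of $X$, with $\lambda_0=-\infty$ if there are none. We write (PS) for the remaining hypotheses of \cite[Theorem 3.12]{PS17}:
\begin{itemize}
\item $f$ is bounded, and $\|P_t(x,\cdot)-\mu\|_{TV}\le K(x)\psi(t)$, where $\psi$ is integrable, $K$ is bounded on compact sets and $\ee^x\{K(X_t)\}<\infty$;
\item for a compact $\Gamma$ and events $A_t$ observable at time $t$, if $\sup_{x\in\Gamma}\prob^x\{A_t\}\to0$ as $t\to\infty$, then $\sup_{x\in\Gamma}\ee^x\{\ind{A_t}(K+k)(X_t)\}\to0$;
\item the mean hitting time of $U$ is bounded on compact sets;
\item the potentials $q_\alpha=\int_0^\infty e^{-\alpha t}(P_tf-\mu(f))dt$ are bounded from below uniformly in $\alpha\in[0,1]$;
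\item $\lambda':=\limsup_{\alpha\to0}\alpha v_\alpha(z)>\mu(f)$.
\end{itemize}

\begin{lemma}\label{lem:kb}
Let $\varphi$ be continuous and bounded from above. Suppose that $\ell>\limsup_{x\to\infty}\varphi(x)$, which is no restriction if $E$ is compact, and that $\ell>\sup_\mu\mu(\varphi)$, where $\mu$ ranges over the invariant probability measures. Then $\ee^x\{\int_0^\tau(\varphi(X_s)-\ell)ds\}$ is bounded from above uniformly in $x\in E$ and $\tau\in\es$.
\end{lemma}

\begin{proof}
Extend $X$ to the one-point compactification of $E$ with $\infty$ absorbing, and extend $\varphi$ by its upper limit at infinity. The invariant probability measures of the extension form a compact set, and each has $\mu(\varphi)<\ell$. The extended $\varphi$ is a decreasing limit of continuous functions. By compactness, one of them, $\tilde\varphi\ge\varphi$, satisfies $\mu(\tilde\varphi)<\ell$ for all these measures.

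The Krylov-Bogoliubov argument now gives $T$ such that $\tilde\varphi_T=\frac1T\int_0^TP_t\tilde\varphi\,dt\le\ell$ everywhere. The bounded function $g=\int_0^T(1-t/T)P_t\tilde\varphi\,dt$ is mapped by the generator to $\tilde\varphi_T-\tilde\varphi$. By Dynkin's formula, the expectation in question is at most $2\|g\|$.
\end{proof}

\begin{prop}\label{prop:suff}\mbox{}
\begin{enumerate}
\item Under \textup{(PS)} we have $\lambda=\lambda'$, and \textup{(C1)} holds. If $c$ is bounded, \textup{(C2)} holds as well.
\item Suppose that $\lambda>\lambda_0$, that $\lambda>\limsup_{x\to\infty}f(x)$, and that $k-\ve|f|$ is bounded from above for each $\ve>0$. Then \textup{(C1)--(C3)} hold.
\item Suppose that $\lambda>\lambda_0$, and that there are $b>0$ and a continuous $W\ge1$ with $W\to\infty$ and $k/W\to0$ at infinity, such that
\[
\ee^x\Big\{\int_0^\tau W(X_s)ds\Big\}\le b\,\big(W(x)+\ee^x\{\tau\}\big),\qquad x\in E,\ \tau\in\es.
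\]
Then \textup{(C1)--(C3)} hold.
\end{enumerate}
\end{prop}

\begin{proof}
1. By \cite[Theorem 3.17]{PS17}, $\lambda\le\lambda'$. By \cite[Theorem 3.12]{PS17} there is a strategy with integrable impulse times for which
\[
\ee^z\Big\{\int_0^{\tau_n}(f(Y_s)-\lambda')ds+\sum_{i=1}^nc(Y_{\tau_i-},\xi_i)\Big\}
\]
is bounded in $n$. This forces $\ee^z\{\tau_n\}\to\infty$. Adding a shift to $z$ at time $\tau_n$ gives a return plan with gain at least $(\lambda'-\lambda)\ee^z\{\tau_n\}-C$. The first assertion of Lemma \ref{lem:super}, whose proof does not use (C1) or (C2), yields $\lambda'\le\lambda$.

By \cite[Lemma 2.2]{PS17}, $\ee^x\{\int_0^\tau(f(X_s)-\mu(f))ds\}=q_0(x)-\ee^x\{q_0(X_\tau)\}$ for $\tau\in\es$. So the first part of (C1) holds with $\delta=\lambda-\mu(f)$ and $\Phi=q_0+\|q_0^-\|\le C(1+K)$. For the second part, take any $x_t\in\Gamma$ and $\tau_t\in\es$ with $S(x_t,\tau_t)\le b$. The events $A_t=\{X_0=x_t,\ \tau_t>t\}$ have probability at most $b/t$, so (PS) gives $\ee^{x_t}\{\ind{\tau_t>t}\Phi(X_t)\}\to0$. For bounded $c$, (C2) is trivial.

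2. Lemma \ref{lem:kb} with $\varphi=f$ gives (C1) and (C3) with a constant $\Phi$. Condition (C2) follows from $(k-L)^+\le\ve|f|$ for large $L$.

3. Choose $\ell>\lambda_0$ and $\ve>0$ such that $\delta=\lambda-\ell-\ve b>0$. Lemma \ref{lem:kb} with $\varphi=f-\ve W$ and the assumed inequality give the first part of (C1) with $\Phi=C+\ve bW$. The same inequality gives (C3), and hence the rest of (C1). It also gives (C2), since for each $\ve'>0$ we have $(k-L)^+\le\ve'W$ for large $L$.
\end{proof}

\begin{example}
Let $E=\er^d$ and $c(x,\xi)=-c_0-|x-\xi|$, and let $(L_t)$ be a non-constant L\'evy process with $\ee|L_1|^\beta<\infty$ for some $\beta\in(1,2]$.

If $X_t=x+L_t$ and $f(x)=-|x|^\beta$, there is no invariant probability measure, and assertion 2 applies. If $dX_t=-X_tdt+dL_t$, the generator maps $W(x)=(1+|x|^2)^{\beta/2}$ to a function not exceeding $C-W/2$. Then assertion 3 applies to every bounded continuous $f$ with $\lambda>\mu(f)$, with no condition on the potential of $f$ or on the hitting time of $U$. In both models all conclusions of Theorem \ref{thm:main} hold with a finite $w$.
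\end{example}

The next example uses an alternating lacunary series of the kind studied by Hardy \cite{Hardy}.

\begin{prop}\label{prop:counter}
There is a model satisfying \textup{(A1), (B1), (B2)} and \textup{(PS)} in which neither $v_\alpha-\lambda/\alpha$ nor $v_\alpha-v_\alpha(z)$ converges as $\alpha\to0$. In this model \textup{(C2)} holds with $k^\beta$ in place of $k$ for every $\beta\in(0,1)$. There is also a model satisfying \textup{(A1), (B1), (B2)} and \textup{(PS)} with a constant cost and $w\equiv-\infty$.
\end{prop}

\begin{proof}
Let $E=\{o,z,o',z'\}\cup\{1,2,\dots\}$ be discrete and $U=\{o,z,z'\}$. Put $n_j=2^{j^2}$ and $p_j=An_j^{-2}$, where $A<4$ is chosen so that $\sum_jp_j=1$. The state $o$ is absorbing, and the jump rates are
\[
z\to j:\ p_j,\qquad j\to o:\ 1/n_j,\qquad z'\to o':\ 1,\qquad o'\to o:\ 1/8.
\]
With $s=\sum_j(-1)^jp_jn_j<0$, let
\[
f(o)=f(o')=0,\qquad f(z')=2,\qquad f(z)=2-s,\qquad f(j)=1+(-1)^j.
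\]
The amount $-c(x,\xi)$ equals $1$, increased by $2n_j$ if $x=j$, and increased by $5$ if exactly one of $x,\xi$ lies in $\{o',z'\}$.

Conditions (A1) and (B1) are immediate. Take $\mu=\delta_o$, $K(j)=n_j^{3/2}$, and $K=1$ elsewhere. The absorption time has a moment of order $3/2$ bounded by $CK(x)$, so we may take $\psi(t)=C(1+t)^{-3/2}$. Compact sets are finite and $\sup_t(K+k)(X_t)$ is integrable for each initial point. Also $o\in U$ and $f\ge0=\mu(f)$. This verifies (B2) and all of (PS) except $\lambda'>0$, which follows below. The version of (C2) with $k^\beta$ holds because $\sum_jp_jn_j^{1+\beta}<\infty$.

For $\alpha\le1/3$ put
\[
G_\alpha=\sum_j\frac{p_jn_j}{1+\alpha n_j},\qquad H_\alpha=\sum_j\frac{(-1)^j}{1+\alpha n_j}\in(-1,0),
\]
and define the bounded function $g$ by $g(z')=0$, $g(o')=-1$ and
\[
g(z)=\frac{G_\alpha-AH_\alpha}{1+G_\alpha}\in(0,4),\qquad g(o)=g(z)-1,\qquad g(j)=\frac{(-1)^jn_j+g(o)}{1+\alpha n_j}.
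\]
Let $\mathcal L$ be the generator. Substitution shows that $\mathcal Lg-\alpha g+f-1$ vanishes at $z$, at $z'$ and at each $j$. At $o$ it equals $-\alpha g(o)-1<0$, and at $o'$ it equals $g(z)/8+\alpha-1<0$. Moreover $g\ge Mg$, with equality at $o$ and $o'$; at $j$ this inequality reads $g(j)\ge g(o)-2n_j$. By Dynkin's formula, $v_\alpha=1/\alpha+g$, and it is optimal to shift from $o$ to $z$ and from $o'$ to $z'$. Thus $\lambda=\lambda'=1$ and
\[
v_\alpha(z)-\frac\lambda\alpha=v_\alpha(z)-v_\alpha(z')=\frac{G_\alpha-AH_\alpha}{1+G_\alpha}.
\]
Here $G_\alpha\to G_0<\infty$. For $\alpha=(n_jn_{j+1})^{-1/2}$ we have $H_\alpha=\sum_{i=1}^j(-1)^i+o(1)$, so both $0$ and $-1$ are limit points of $H_\alpha$. Hence there is no limit.

For the second model remove $o'$ and $z'$, let $f(o)=0$ and $f=2$ elsewhere, and let $c\equiv-1-G_0$. For small $\alpha$ the same verification applies with
\[
g(z)=\frac{(1+G_0)G_\alpha-A\sum_j(1+\alpha n_j)^{-1}}{1+G_\alpha},\qquad g(o)=g(z)-1-G_0,\qquad g(j)=\frac{n_j+g(o)}{1+\alpha n_j}.
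\]
Indeed, $\alpha g(z)\to0$, which gives $g(j)\ge g(o)$ and $-\alpha g(o)-1<0$. So $\lambda=1$, while $v_\alpha(z)-1/\alpha=g(z)\to-\infty$.
\end{proof}

The last example shows that the supremum defining $w$ need not be attained, so $\ve$ cannot be zero in Theorem \ref{thm:main}. It also shows that the stationary strategy read off from the Bellman equation, as in \cite{PS17,Stettner22}, cannot replace the construction of Section 3.

\begin{example}
Let $E=[0,1]\times\{0,1\}$ and $U=[0,1]\times\{0\}$. The process jumps at rate $1$ from $(y,0)$ to the absorbing point $(y,1)$. Let $f=3\cdot\ind U$ and
\[
c\big((y,i),(y',0)\big)=-2+(y'-y)-(y'-y)^2.
\]
Start at $(y,0)$ with $y<1$. Let $\Delta_i$ be the change of the first coordinate at the $i$-th impulse, and let $I(t)=\int_0^t\prob\{Y_s\notin U\}ds$. The mean number of jumps of the process by time $t$ is $t-I(t)$. Each jump, except the last one when $Y_t\notin U$, is followed by an impulse. So the expected reward, centred at the rate $1$, satisfies
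\[
r(t)\le2\,\prob\{Y_t\notin U\}-I(t)+\ee\Big\{\sum_{\tau_i\le t}(\Delta_i-\Delta_i^2)\Big\},
\]
with equality if there is exactly one impulse at each jump time and no other. Hence $\lambda=1>0=\lambda_0$, and assertion 2 of Proposition \ref{prop:suff} applies.

The Ces\`aro mean of the first two terms is $2I(T)/T-\frac1T\int_0^TI(t)dt$, whose upper limit is at most $0$. Therefore $\liminf_TB_T\le1-y-\ee\{\sum_i\Delta_i^2\}$, and $\liminf_TB_T\le0$ if all $\Delta_i$ vanish. Moving to $1$ in $n$ equal steps earns $1-y-(1-y)^2/n$. Thus $w(y,0)=1-y$, and no strategy attains this value. The only maximiser in $Mw(y,i)$ is $(y,0)$, so the stationary strategy never changes the first coordinate and loses $1-y$.
\end{example}

\end{document}
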